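# On the Approximability of Multi-Cascade Influence Maximization: A Classification of Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the independent multi-cascade model of Tong, Wang and Dong, an activation function decides which cascade a user adopts when several arrive together. This paper determines how well influence can be maximized for every fixed set of deterministic activation functions. Each such set has an exponent $\theta\in\{0,1,2,\dots,\infty\}$, and every value occurs. If $\theta=0$, the influence is a coverage function and the optimal approximation ratio is $e/(e-1)$. Otherwise no constant ratio is possible unless P = NP. For finite $\theta\ge1$ we give a $6k^{\theta}$-approximation, where $k$ is the seed budget. No smaller power of $k$ is achievable, assuming that 3-SAT with $m$ clauses needs randomized time $2^{m^{1-o(1)}}$. We also classify two common families explicitly. In particular, an activation function that treats all cascades alike either follows a fixed ranking of the neighbors or makes the problem NP-hard to approximate within $n^{1-\epsilon}$.

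## I. Introduction

Multi-cascade Influence Maximization (**MIM**) asks for $k$ seeds for a new cascade in a network where other cascades are already spreading. A user adopts the first cascade to arrive, so the only addition to the independent cascade model [2] is a way of breaking ties. Tong, Wang and Dong [1] allowed an arbitrary *activation function* for this purpose. They showed that some activation functions encode Densest $k$-Subgraph and that two extreme ones give a submodular objective. For the general case they gave a heuristic with a data-dependent ratio. This leaves open the main question raised by their model: given the way users break ties, what guarantee is possible? We answer it for deterministic activation functions.

**Classification.** We fix a set $\Gamma$ of activation functions and let the network vary. The exponent $\theta(\Gamma)$ measures the longest conjunction that can be built by composing members of $\Gamma$. It determines the approximability as follows.

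| Exponent | Ratio achieved | Ratio excluded |
|---|---|---|
| $\theta=0$ | $e/(e-1)+\epsilon$ | $e/(e-1)-\epsilon$ (NP-hard) |
| $1\le\theta<\infty$ | $6k^{\theta}$ | every constant (NP-hard); $k^{\theta-\epsilon}$ (Hypothesis 1) |
| $\theta=\infty$ | n/a | every constant (NP-hard); every power of $k$ (Hypothesis 1) |

Thus submodularity is necessary, as well as sufficient, for a constant ratio. Under Hypothesis 1, no set of activation functions has an optimal ratio such as $\log k$ or $\sqrt k$.

**Hardness Analysis.** The reductions cannot choose their activation functions. They use only the fact that a user adopts a cascade that was actually offered. We show that this fact turns any gadget for a conjunction into one of three stronger gadgets, each of which gives the required lower bound.

**Algorithm Design.** Every minimal seed set that wins a user has at most $\theta+1$ members, and those of size $\theta+1$ cannot be spoiled by further seeds. A greedy algorithm over such sets achieves the upper bound, even when the objective is not monotone.

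**Roadmap.** Sec. II reviews earlier work. Sec. III defines the model and states the main theorem. Secs. IV and V give the lower and upper bounds. Sec. VI treats particular families of activation functions, and Sec. VII concludes. Longer proofs are in the appendix.

## II. Related Work

**Influence Maximization.** Kempe *et al.* [2] obtained the ratio $e/(e-1)+\epsilon$ through submodularity, and Borgs *et al.* [3] introduced reverse sampling. For a single cascade, Schoenebeck and Tao [4] proved polynomial inapproximability for every fixed 2-quasi-submodular local function.

**Multi-cascade Diffusion.** Constant ratios are known for several specific tie-breaking rules [5]–[7]. Tong, Wu and Du [8] gave tractable priority settings and a hardness result for misinformation containment. Chen and Zhang [9] characterized the submodular parameter values of the comparative cascade model. These works either treat particular rules or decide submodularity, whose failure does not by itself imply hardness. We know of no earlier classification of approximability for the model of [1]. Classifying a problem by its permitted local rules follows the practice in constraint satisfaction [10], [11].

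**Hardness in Terms of $k$.** Dinur and Manurangsi [12] showed that 2-CSPs with $k$ variables are hard to approximate within $k^{1-o(1)}$ under the Exponential Time Hypothesis (ETH). We use a variant of their reduction. We need soundness when a variable receives many labels, and prove it by a different argument, similar in spirit to uniqueness proofs in percolation [13]. Manurangsi, Rubinstein and Schramm [14] obtained a gap of the kind we need from an average-case assumption. A recent preprint reports that ETH is false [15], so we use a weaker worst-case hypothesis. See [16] for a discussion of replacements for ETH.

## III. Preliminaries

### A. Diffusion Model

The network is a directed graph $G=(V,E)$ with $n$ nodes and a probability $p_e\in(0,1]$ on each edge. The fixed finite set $C$ of cascades consists of the new cascade $\star$ and at least one *rival*. Let $D=C\cup\{\bot\}$, where $\bot$ means that nothing is offered.

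**Definition 1 (Rule).** An activation function, or *rule*, with $r$ ports is a map $F:D^r\to D$ such that $F(\bot,\dots,\bot)=\bot$ and, for every other $x$, $F(x)$ is a cascade occurring in $x$.

Throughout, $\Gamma$ is a set of rules, at least one of which has two or more ports. Each node $v$ has a rule $F_v\in\Gamma$, and its in-edges are attached to distinct ports. The set $\Gamma$ may be infinite, provided that the rules in an instance can be evaluated in polynomial time.

**Definition 2 (Diffusion Process).** The seeds adopt their cascades at step 0. At step $t$, each node activated at step $t-1$ offers its cascade along each out-edge $e$, and the offer arrives independently with probability $p_e$. An inactive node $v$ that receives an offer permanently adopts $F_v(x)$. Here $x$ lists the offers of this step by port and has $\bot$ elsewhere.

### B. Problem Formulation

**Problem 1 (MIM($\Gamma$)).** The input is a network with rules from $\Gamma$, disjoint seed sets for the rivals, a nonempty set $V_c$ of other nodes called candidates, and a budget $1\le k\le n$. Find $S\subseteq V_c$ with $|S|\le k$ maximizing $f(S)$, the expected number of nodes that adopt $\star$ when $S$ is its seed set.

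A $\rho$-approximation is a randomized polynomial-time algorithm that returns $S$ with $f(S)\ge \mathrm{OPT}/\rho$ with probability at least $2/3$.

**Remark 1.** Two conventions differ from [1]. We allow fewer than $k$ seeds, since $f$ need not be monotone. We also exclude rival seeds from $V_c$. If they are allowed, and a contested seed is decided by a rule of $\Gamma$ with one port per bidder, the results are unchanged: the circuit in Lemma 8 gains one layer. Separate rules for contested seeds are not covered.

### C. The Exponent

**Definition 3 (Circuit).** A *circuit* is an acyclic composition of rules from $\Gamma$ whose leaves are variables or constants from $D$. For a set $S$ of variables, $t(S)$ is the output of the circuit $t$ when the variables in $S$ are $\star$ and the others are $\bot$. The circuit *computes* the Boolean function that is true at $S$ exactly when $t(S)=\star$. Such a function is *expressible*.

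Two properties follow from Def. 1.

- **(P1)** The output of a circuit is the value of one of its leaves.
- **(P2)** On $\{\bot,\star\}$ every rule acts as OR. Hence any variable may be replaced by an OR of variables.

For $j\ge1$, let
$$\mathrm{AND}_j=x_1\wedge\dots\wedge x_j,\qquad \mathrm{VETO}_j=x_1\wedge\dots\wedge x_j\wedge\neg z .$$

**Definition 4 (Exponent).**
$$\theta(\Gamma)=\sup\{\,j:\ \mathrm{AND}_{j+1}\text{ or }\mathrm{VETO}_j\text{ is expressible}\,\}.$$

Since $\mathrm{AND}_1$ is expressible, $\theta\ge0$. Identifying variables turns an AND or a VETO into any shorter one of the same kind.

**Hypothesis 1.** For no $\beta>0$ does a randomized algorithm decide 3-SAT with $m$ clauses in time $2^{O(m^{1-\beta})}$.

Unlike ETH, this hypothesis permits running time $2^{o(m)}$.

**Theorem 1.** *Let $\theta=\theta(\Gamma)$ and $\epsilon>0$.*

*(a) If $\theta=0$, then $f$ is a weighted coverage function on every instance. The ratio $e/(e-1)+\epsilon$ is achievable, and $e/(e-1)-\epsilon$ is NP-hard.*

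*(b) If $\theta\ge1$, then $f$ is not submodular on some instance, and every constant ratio is NP-hard.*

*(c) If $1\le\theta<\infty$, then MIM($\Gamma$) has a $6k^\theta$-approximation.*

*(d) Under Hypothesis 1, MIM($\Gamma$) has no $O(k^c)$-approximation for any $0\le c<\theta$.*

*The lower bounds hold on acyclic networks with all $p_e=1$, even when every node other than a rival seed is a candidate.*

Theorem 1 is the combination of Theorems 2 and 3 below.

## IV. Hardness Analysis

### A. From Circuits to Networks

Consider circuits computing $g_1,\dots,g_M$ on a variable set $X$, with every $g_i(\emptyset)=0$. Put $\mathrm{val}(S)=\sum_i g_i(S)$ and $\mathrm{val}^*=\max_{|S|\le k}\mathrm{val}(S)$.

**Lemma 1.** *There is an integer $s$, polynomial in the total size of the circuits, such that for every integer $W\ge1$ the following instances can be built in time polynomial in $s$, $M$, $W$ and $k$. Both are acyclic and have all $p_e=1$.*

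*(a) An instance with $V_c=X$, $n=s+WM$ and $W\,\mathrm{val}(S)\le f(S)\le W\,\mathrm{val}(S)+s$.*

*(b) An instance in which every node other than a rival seed is a candidate and, for a known $K$,*
$$\mathrm{val}^*\le \frac{\mathrm{OPT}}{KW}\le \mathrm{val}^*+\frac{s+1}{W}.$$

*Proof.* See Appendix A. ∎

On these instances $f$ can be evaluated exactly, and the additive error in (b) can be made inverse-polynomially small. It therefore suffices to prove that $\mathrm{val}^*$ is hard to approximate.

### B. Three Sources of Hardness

The next lemma is the main structural step.

**Lemma 2.** *If $\mathrm{AND}_w$ is expressible for some $w\ge2$, then at least one of the following holds.*

*(A) For every $m$, a circuit for $\mathrm{AND}_m$ can be built in time polynomial in $m$.*

*(B) $\mathrm{VETO}_w$ is expressible.*

*(C) For every monotone DNF with at most $w$ variables per term, a circuit can be built in polynomial time.*

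*Proof.* See Appendix B. ∎

**Lemma 3.** *In case (A), the ratio $O(k^c)$ is NP-hard for every $c$. With a restricted candidate set, so is the ratio $n^{1-\epsilon}$ for every $\epsilon>0$.*

*Proof.* Given a Set Cover instance, use one variable per set. Let $g_1$ be the AND, over all elements, of the OR of the sets containing the element. Then $\mathrm{val}^*$ is 1 if $k$ sets suffice and 0 otherwise. Lemma 1(b) gives the first claim. For the second, use Lemma 1(a) with $W=s^{\lceil2/\epsilon\rceil}$. The optimum is then at least $W$ or at most $s$, while $n=s+W$. ∎

**Lemma 4.** *If $\mathrm{VETO}_j$ is expressible, the ratio $O(k^c)$ is NP-hard for every $0\le c<j$.*

*Proof.* Take a graph with $k$ vertices and clique number $\omega$, and use one variable per vertex. For a vertex set $S$, let $S^\circ$ consist of the members of $S$ adjacent to all other members. This is a clique, and $S^\circ=S$ when $S$ is a clique.

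For each ordered tuple $(u_1,\dots,u_j)$ of vertices, with repetitions allowed, apply $\mathrm{VETO}_j$ to these variables. As $z$, use the OR of all vertices that are distinct from and nonadjacent to some $u_i$. The result is true exactly when all $u_i$ lie in $S^\circ$. Hence $\mathrm{val}(S)=|S^\circ|^j$ and $\mathrm{val}^*=\omega^j$. An $O(k^c)$-approximation would estimate $\omega$ within $O(k^{c/j})$, which is NP-hard [17]. ∎

### C. Hardness from Monotone DNFs

Call a $k$-partite graph *$d$-thin* if every nonempty set of at most $k$ vertices contains a vertex whose neighbors in that set lie in fewer than $d$ parts.

**Problem 2 (Clique versus Thin).** Given a $k$-partite graph, distinguish the case that it has a $k$-clique from the case that it is $d$-thin.

We start from the quasi-linear PCP theorem, as stated in [12, Theorem 6].

**Lemma 5** ([18], [19]). *There are constants $\gamma,\Delta>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $m\log^{O(1)}m$ clauses, in which each variable occurs in at most $\Delta$ clauses. A satisfiable input gives a satisfiable output. For an unsatisfiable input, every assignment violates more than a $\gamma$ fraction of the output clauses.*

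**Lemma 6.** *Under Hypothesis 1, for every $\epsilon\in(0,1)$, no randomized polynomial-time algorithm solves Problem 2 with $d=\lceil k^\epsilon\rceil$.*

*Proof.* See Appendix C. ∎

**Lemma 7.** *In case (C), every constant ratio is NP-hard. Under Hypothesis 1, there is no $O(k^c)$-approximation for any $c<w-1$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Parts (b) and (d) of Theorem 1 hold, as does the lower bound in part (a).*

*Proof.* By (P2), $\mathrm{val}$ can be the objective of any Maximum Coverage instance. So the ratio $e/(e-1)-\epsilon$ is NP-hard [20].

Let $0\le c<\theta$. There is an integer $j>c$ such that $\mathrm{VETO}_j$ or $\mathrm{AND}_{j+1}$ is expressible. In the first case apply Lemma 4. In the second apply Lemma 2 with $w=j+1$, followed by Lemma 3, 4 or 7. This proves (d) and the hardness in (b).

Finally, if $\theta\ge1$, one of $x\wedge y$ and $x\wedge\neg(z_1\vee z_2)$ is expressible. Each violates a submodular inequality by 1. Lemma 1(a) with $W>2s$ then gives a non-submodular $f$. ∎

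## V. Algorithmic Framework

### A. Minimal Winning Sets

A *live-edge graph* $L$ keeps each edge $e$ independently with probability $p_e$. Given $L$, the diffusion is deterministic. We say that $S$ *wins* the pair $(L,v)$ if $v$ adopts $\star$ in $L$ under the seed set $S$.

**Lemma 8.** *For each $(L,v)$ there are a set $B\subseteq V_c$ and an expressible function $g$ with $g(\emptyset)=0$ such that $S$ wins $(L,v)$ exactly when $S\cap B\ne\emptyset$ or $g(S)=1$.*

*Proof.* See Appendix E. ∎

**Lemma 9.** *Let $g$ be expressible with $g(\emptyset)=0$, and let $P$ be an inclusion-minimal set with $g(P)=1$. Then $|P|\le\theta+1$. If $|P|=\theta+1$, then $g$ is true on every superset of $P$. The same statements hold for the minimal sets that win a pair $(L,v)$.*

*Proof.* Setting the variables outside $P$ to $\bot$ gives $\mathrm{AND}_{|P|}$, so $|P|\le\theta+1$. Suppose that $g(Q)=0$ for some $Q\supset P$. Substitute $x_u\vee z$ for each $u\in P$, substitute $z$ for each member of $Q\setminus P$, and substitute $\bot$ for the rest. The result is $\mathrm{VETO}_{|P|}$, so $|P|\le\theta$.

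For a pair $(L,v)$, take $B$ and $g$ from Lemma 8. A minimal winning set is either a minimal true set of $g$ or a singleton in $B$, and all supersets of such a singleton win. ∎

### B. Greedy Selection over Small Sets

**Algorithm 1** (for finite $\theta$).

1. Draw $l$ live-edge graphs. Let $\hat f(S)$ be the number of sampled pairs $(L,v)$ won by $S$, divided by $l$.
2. Let $S_1$ maximize $\hat f$ among the candidate sets of size at most $\min(k,\theta)$.
3. For each $P\subseteq V_c$ of size $\theta+1$, compute the set $U(P)$ of sampled pairs for which $P$ is a minimal winning set.
4. Use the greedy coverage algorithm to choose up to $q=\lfloor k/(\theta+1)\rfloor$ of the sets $U(P)$. Let $S_2$ be the union of the corresponding sets $P$.
5. Return whichever of $S_1$ and $S_2$ has the larger value of $\hat f$.

**Theorem 3.** *If $\theta=0$, then $f$ is a weighted coverage function and Algorithm 1 is an $(e/(e-1)+\epsilon)$-approximation. If $1\le\theta<\infty$, it is a $6k^\theta$-approximation. Polynomially many samples suffice in both cases.*

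*Proof.* By Hoeffding's inequality and a union bound, $l=O(n^2k\log n/\eta^2)$ samples give $|\hat f(S)-f(S)|\le\eta$ for all feasible $S$ with probability at least $2/3$. Also $\mathrm{OPT}\ge1$, since a seed counts itself. For fixed $\theta$, every step takes polynomial time.

Let $\theta=0$. By Lemma 9, a set wins a pair exactly when one of its members does so alone. Hence $f$ and $\hat f$ are coverage functions. The greedy bound $1-1/e$ [21], with $\eta$ a small multiple of $\epsilon$, proves the claim.

Let $\theta\ge1$, and let $S^*$ be optimal. If $k\le\theta$, then $S_1$ maximizes $\hat f$, so assume that $k>\theta$. Every sampled pair won by $S^*$ has a minimal winning set $P\subseteq S^*$, which is of one of two kinds.

*Sets with $|P|\le\theta$.* There are at most $k^\theta$ such nonempty sets, and each wins at most $l\hat f(S_1)$ pairs.

*Sets with $|P|=\theta+1$.* There are at most $k^{\theta+1}/(\theta+1)$ such sets, and $q\ge k/(2\theta+2)$. So some choice of at most $q$ of their sets $U(P)$ covers a $1/(2k^\theta)$ fraction of the union of all of them. Step 4 covers at least half as many pairs. By Lemma 9, $S_2$ wins every covered pair.

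Consequently,
$$\hat f(S^*)\le k^\theta\hat f(S_1)+4k^\theta\hat f(S_2).$$
The returned set has influence at least $\mathrm{OPT}/(5k^\theta)-2\eta$. Take $\eta=1/(60k^\theta)$. ∎

**Remark 2.** Theorem 3 also holds if the nodes draw their rules at random from $\Gamma$, independently of $S$. The rules are then sampled together with $L$.

## VI. Further Discussions

### A. Priority Rules

A *priority rule* returns the highest offered cascade in a linear order on $C$. These are the total-order-based functions of [1].

**Theorem 4.** *Let $\Gamma$ consist of priority rules with at least two ports. If all their orders agree on which rivals lie above $\star$, then $\theta=0$. Otherwise $\theta=\infty$, and MIM($\Gamma$) is NP-hard to approximate within $n^{1-\epsilon}$.*

*Proof.* In the first case, a circuit outputs $\star$ exactly when some leaf is $\star$ and no leaf is a rival above $\star$. So every expressible function is constant or an OR.

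Otherwise there are a rival $a$ and rules $F,F'\in\Gamma$ such that $F$ prefers $\star$ to $a$ and $F'$ prefers $a$ to $\star$. With unused ports set to $\bot$, the chain $y_0=\star$, $y_i=F'(y_{i-1},F(a,x_i))$ computes $\mathrm{AND}_m$. Apply Lemma 3. ∎

In particular, two cascades already give the $n^{1-\epsilon}$ bound when users may disagree on which they prefer.

### B. Neutral Rules

A rule is *neutral* if it commutes with every permutation of $C$. A *ranking* is a rule that orders its ports and copies the first one carrying an offer. Rankings are the neighbor orders of [1], and they are neutral. The next result is an analogue of Arrow's theorem [22], with tractability as the axiom that forces a dictatorship.

**Theorem 5.** *If every rule of $\Gamma$ is a ranking, then $\theta=0$. If $\Gamma$ contains a neutral rule that is not a ranking, then $\theta=\infty$, and MIM($\Gamma$) is NP-hard to approximate within $n^{1-\epsilon}$.*

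*Proof.* See Appendix F. ∎

### C. On the Values of the Exponent

Let $C=\{a,\star\}$. Define $F_w(y,z_1,\dots,z_w)$ to be $y$ if $y\ne\bot$ and some $z_i=\bot$. On all other inputs, let it be the priority rule that prefers $\star$. Such a user follows a best friend unless all $w$ other friends speak at once.

**Lemma 10.** *$\theta(\{F_w\})=w-1$ for every $w\ge1$.*

*Proof.* See Appendix G. ∎

Together with Theorem 4, this shows that every exponent occurs with two cascades.

For a finite $\Gamma$ given by tables and a fixed $j$, one can test $\theta\le j$ in polynomial time. Start with the variables and constants, viewed as maps $\{\bot,\star\}^{j+2}\to D$, and close this set under $\Gamma$. Then check whether $\mathrm{AND}_{j+2}$ or $\mathrm{VETO}_{j+1}$ is computed. A rule with $r$ ports has at most $(|D|^r)^{2^{j+2}}$ applications, which is polynomial in its table size. In particular, one can test efficiently whether a given set of rules falls in the constant-ratio class.

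## VII. Conclusion

For deterministic activation functions, one integer governs the approximability of multi-cascade influence maximization. A constant ratio is achievable for coverage objectives and is NP-hard otherwise. Under Hypothesis 1, the optimal ratio is $k^{\theta\pm o(1)}$ when $\theta$ is finite, and exceeds every power of $k$ when it is not.

**Future Work.** Hypothesis 1 is used only in case (C) of Lemma 2, and we do not know whether P ≠ NP suffices there. We can test each finite value of $\theta$, but have no general procedure for deciding whether $\theta=\infty$. Probabilistic activation functions are not classified here, beyond the upper bound in Remark 2.

## Appendix: Proofs

### A. Proof of Lemma 1

**Reduction Construction.** Replace each constant $\star$ by the OR of all variables. This changes nothing on nonempty sets. On the empty set, the outputs still differ from $\star$ by (P1). Delete the wires leaving constants $\bot$.

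Make each variable a candidate, each rival constant a seed of that rival, and each gate a node with the same rule. Subdivide the wires so that the graph is simple and layered, with all seeds and candidates in layer 0 and each edge joining consecutive layers. A node with one in-edge copies its offer, whatever its rule. Let $s$ be the number of nodes so far. Attach $W$ new out-neighbors to each of the $M$ outputs, and set all $p_e=1$.

**Analysis.** A node in layer $i$ is activated at step $i$ or never. By induction, its final state is the value of the corresponding gate or wire. This proves (a).

For (b), take $K=k(s+WM)$ copies of this network that share only $X$. Seeds in $X$ give the lower bound. No edge enters $X$, so the seeds outside $X$ affect at most $k$ copies, which contain at most $K$ nodes. Each other copy contributes at most $W\,\mathrm{val}^*+s$. ∎

### B. Proof of Lemma 2

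Let $t$ compute $\mathrm{AND}_w$. For $a,b\in D$, write $a\equiv b$ if every one-variable circuit $q$ satisfies
$$q(a)=\star\iff q(b)=\star .$$
Taking $q$ to be the identity shows that $\star$ is equivalent only to itself. Replacing leaf values of a circuit by equivalent values gives an equivalent output. To see this, change one leaf at a time and compose with $q$.

*Case 1: some one-variable circuit $p$ has $p(\bot)\not\equiv p(\star)$, and neither value is $\star$.*

Choose $q$ that maps exactly one of these two values to $\star$. Let $q'(y,\cdot)$ be $q$ with every constant $\star$ replaced by a new variable $y$, and put $\Lambda(y,z)=q'(y,p(z))$ for $z\in\{\bot,\star\}$. If $y\ne\star$, then $\Lambda(y,z)\ne\star$, by (P1) applied to $q'$. If $y=\star$, then $\Lambda(y,z)=\star$ for exactly one value of $z$.

If that value is $\star$, the chain $y_0=\star$, $y_i=\Lambda(y_{i-1},x_i)$ computes $\mathrm{AND}_m$, giving (A). If it is $\bot$, then $\Lambda(t(x),z)$ computes $\mathrm{VETO}_w$, giving (B).

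*Case 2: there is no such $p$.*

For any circuit $T$ and set $S$, we may identify the variables in $S$ and set the others to $\bot$. Therefore
$$T(\emptyset)\ne\star\quad\Longrightarrow\quad T(S)=\star\ \text{ or }\ T(S)\equiv T(\emptyset). \tag{1}$$
Put $b=t(\emptyset)\ne\star$. By (1), $t$ outputs a value equivalent to $b$ on every proper subset of its variables. If $b\equiv\bot$, the chain $y_0=\star$, $y_i=t(y_{i-1},x_i,\dots,x_i)$ computes $\mathrm{AND}_m$, giving (A).

Suppose that $b\not\equiv\bot$. Let $t'(x;y)$ be $t$ with every constant equivalent to $b$ replaced by $y$. If $y\equiv b$, then $t'(S;y)\equiv t(S)$. We claim that $t'(S;\star)=\star$ for every $S$.

Consider $T(x,x')=t'(x;t(x'))$, where $x'$ consists of new variables. Its value on the empty set is equivalent to $b$. Setting all of $x'$ to $\star$ and applying (1) shows that $t'(S;\star)$ is $\star$ or is equivalent to $b$. No leaf of $t'(S;\star)$ has a value equivalent to $b$, so (P1) proves the claim.

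Given a DNF, let $x^{(i)}$ list the variables of its $i$th term, repeated as needed to have length $w$. Put $y_0=b$ and $y_i=t'(x^{(i)};y_{i-1})$. The chain stays equivalent to $b$ until the first true term and equals $\star$ from then on. This gives (C). ∎

### C. Proof of Lemma 6

**Reduction Construction.** Apply Lemma 5. Let the resulting formula have $N$ variables, all of which occur, and $M$ clauses. Then $N/3\le M\le\Delta N$. We may assume that $N$ is large. Put
$$k=\lceil N^{1/10}\rceil,\qquad d=\lceil k^\epsilon\rceil,\qquad \alpha=d^{-1/7}.$$
Let $Z$ be a random subset of $[k]=\{1,\dots,k\}$ containing each index independently with probability $\alpha$. Draw an independent copy $Z_x$ for each variable $x$, and put $Y_i=\{x:i\in Z_x\}$.

Part $i$ of the graph consists of the assignments to $Y_i$ that satisfy every clause lying inside $Y_i$. Vertices in different parts are adjacent if they agree on their common variables. A satisfying assignment of the formula gives a $k$-clique.

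**Three Likely Events.** Consider any graph $J$ with at most $k$ vertices, each colored by an element of $[k]$. For a vertex $u$, let $R_u(Z)$ be the set of vertices reachable from $u$ by walks in which every vertex after the first has its color in $Z$. This set contains $u$. Put
$$\psi_u(Z)=\log_2|R_u(Z)|\in[0,\log_2k],\qquad \xi_i(Z)=\mathbf 1[i\in Z].$$
With probability $1-o(1)$, all of the following hold.

- **(E1)** $|Y_i|\le2\alpha N$ for every $i$.
- **(E2)** For every $I\subseteq[k]$ of size $d$, all but $\gamma M/2$ clauses lie inside at least $\alpha^3d/2$ of the sets $Y_i$ with $i\in I$.
- **(E3)** For every colored graph $J$ as above, every vertex $u$ and every $i\in[k]$,
$$\Big|\frac1N\sum_x\xi_i(Z_x)\psi_u(Z_x)-\mathbb E[\xi_i\psi_u]\Big|\le N^{-1/4}.$$

Event (E1) follows from the Chernoff bound.

For (E2), fix $I$. Each clause is exceptional with probability at most $e^{-\alpha^3d/8}=o(1)$, and changing one $Z_x$ affects at most $\Delta$ clauses. McDiarmid's inequality bounds the failure probability by $e^{-\Omega(N)}$. There are at most $2^k$ sets $I$.

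For (E3), Hoeffding's inequality bounds each failure probability by $2\exp(-2\sqrt N/\log_2^2k)$. Up to isomorphism, there are only $2^{O(k^2)}=2^{O(N^{1/5})}$ triples $(J,u,i)$.

**Analysis.** Assume these events, and suppose that the graph is not $d$-thin. Then it has a nonempty induced subgraph $J$ with at most $k$ vertices in which every vertex has neighbors in at least $d$ parts. Color the vertices of $J$ by their parts. We construct an assignment that violates at most $\gamma M$ clauses.

Choose $v\in J$ that minimizes $\mathbb E\psi_v$. Choose a set $I$ of $d$ colors and, for each $i\in I$, a neighbor $u_i$ of $v$ in $J$ with color $i$. Since $\psi_{u_i}$ is increasing in $Z$,
$$\mathbb E[\xi_i\psi_{u_i}]\ge\alpha\,\mathbb E\psi_{u_i}\ge\alpha\,\mathbb E\psi_v .$$
Hence, by the Cauchy–Schwarz inequality,
$$\sum_{i\in I}\mathbb E\big[\xi_i(\psi_v-\psi_{u_i})\big]\le\mathbb E\Big[\psi_v\sum_{i\in I}(\xi_i-\alpha)\Big]\le\sqrt{\alpha d}\,\log_2k .$$
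Using (E3) and $dN^{-1/4}=o(1)$, we obtain
$$\sum_x\ \sum_{i\in I\cap Z_x}\big(\psi_v(Z_x)-\psi_{u_i}(Z_x)\big)\le2N\sqrt d\,\log_2k. \tag{2}$$
If $i\in I\cap Z_x$, then $R_{u_i}(Z_x)\subseteq R_v(Z_x)$. So every term in (2) is nonnegative.

Let $\sigma(x)$ be the value given to $x$ by more than half of the members of $R_v(Z_x)$. If there is no such value, choose $\sigma(x)$ arbitrarily.

Suppose that $i\in I\cap Z_x$. All members of $R_{u_i}(Z_x)$ assign a value to $x$, and adjacent vertices agree, so they all give it the value $u_i(x)$. If $u_i(x)\ne\sigma(x)$, it follows that $|R_{u_i}(Z_x)|\le|R_v(Z_x)|/2$, and the corresponding term in (2) is at least 1. Thus at most $2N\sqrt d\log_2k$ pairs $(x,i)$ with $i\in I\cap Z_x$ have $u_i(x)\ne\sigma(x)$.

A clause that lies inside $Y_i$ is satisfied by $u_i$. If $\sigma$ violates it, then it contains a variable on which $u_i$ and $\sigma$ differ. Each variable is in at most $\Delta$ clauses. By (E2), the number of clauses violated by $\sigma$ is therefore at most
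$$\frac{\gamma M}2+\frac{2\Delta N\sqrt d\log_2k}{\alpha^3d/2}=\frac{\gamma M}2+4\Delta Nd^{-1/14}\log_2k\le\gamma M .$$
So an unsatisfiable input gives a $d$-thin graph with probability $1-o(1)$.

We abort if (E1) fails. Otherwise the graph has at most $k2^{2\alpha N}$ vertices, where $\alpha N=O(N^{1-\epsilon/70})$ and $N\le m\log^{O(1)}m$. A polynomial-time algorithm for Problem 2 would thus decide 3-SAT in time $2^{O(m^{1-\epsilon/71})}$, contradicting Hypothesis 1. ∎

### D. Proof of Lemma 7

**Powers of $k$.** Given an instance of Problem 2, use one variable per vertex. For each set $I$ of $w$ parts, let $g_I(S)$ say that $S$ contains a clique with one vertex in each part of $I$. This is a monotone DNF of polynomial size with $w$ variables per term. A $k$-clique gives $\mathrm{val}^*=\binom kw$.

Suppose that the graph is $d$-thin and $|S|\le k$. Remove the vertices of $S$ one at a time, always choosing one whose remaining neighbors lie in fewer than $d$ parts. For each true $g_I$, fix a witnessing clique and charge $I$ to its first removed vertex. Each vertex is charged at most $d^{w-1}$ times, so $\mathrm{val}^*\le kd^{w-1}$.

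The gap is $\Omega(k^{(1-\epsilon)(w-1)})$. Choose $\epsilon$ with $(1-\epsilon)(w-1)>c$, and apply Lemmas 1 and 6.

**Constant Ratios.** For every $\delta>0$, it is NP-hard to distinguish satisfiable Label Cover instances on a biregular bipartite graph from instances in which every labeling satisfies at most a $\delta$ fraction of the edges [23], [24].

If the sides have sizes $n_1$ and $n_2$, replace each left vertex by $n_2$ copies and each right vertex by $n_1$ copies. Repeat each constraint between all copies of its endpoints. The graph becomes regular. Its value is unchanged, as one sees by choosing a random copy of each vertex.

Let $k$ be the number of vertices, and use one variable per vertex–label pair. For each edge, take the DNF whose terms are its satisfying label pairs. A satisfying labeling makes every DNF true.

Conversely, suppose that the value is at most $\delta$. Let $|S|\le k$ and $h=\delta^{-1/3}$. At most $k/h$ vertices receive more than $h$ labels, and they meet at most a $2/h$ fraction of the edges. Give every other vertex a random one of its selected labels, if it has any. Each remaining edge with a true DNF is satisfied with probability at least $1/h^2$. Thus at most a fraction $2/h+h^2\delta=3\delta^{1/3}$ of the DNFs are true. Since $\delta$ is arbitrary, Lemma 1 completes the proof. ∎

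### E. Proof of Lemma 8

All distances are taken in $L$. By induction, a node is activated at the step equal to its distance from the nearest seed, and it adopts the cascade of some nearest seed.

Let $T$ be the distance from the rival seeds to $v$. Let $B$ consist of the candidates whose distance to $v$ is finite and less than $T$. This is the lower-bound set of [1], and every $S$ that meets $B$ wins. If $T=\infty$, no other set wins, so we take $g=0$.

Let $T<\infty$ and $S\cap B=\emptyset$. A node at distance $i\le T$ to $v$ cannot be activated before step $T-i$. Define its *value* to be its cascade if it is activated exactly at that step, and $\bot$ otherwise.

At distance $T$, the value is a constant for a rival seed, a variable for a candidate, and $\bot$ for any other node. A node $u$ at distance $i<T$ can receive offers at step $T-i$ only from live in-neighbors at distance $i+1$. Its value is $F_u$ applied to their values, with $\bot$ on the other ports.

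This defines a circuit whose output is the cascade adopted by $v$. It has no constant $\star$, so $g(\emptyset)=0$ by (P1). ∎

### F. Proof of Theorem 5

A circuit of rankings returns its first leaf different from $\bot$, in some fixed order of the leaves. It therefore computes a constant or an OR, and $\theta=0$.

Now let $F$ be neutral with at least two ports, and fix a rival $a$. A *link* is a circuit
$$\Lambda:\{a,\star\}\times\{\bot,\star\}\to\{a,\star\}$$
that outputs $\star$ exactly on $(\star,\star)$. A chain of links computes $\mathrm{AND}_m$. By Lemma 3, it suffices to show that $F$ yields a link or is a ranking.

Suppose that only two ports are used and both carry values in $\{a,\star\}$. By neutrality, one of the two always decides. Placing $z$ on it and $a$ on the other gives a circuit $\iota$ with $\iota(\bot)=a$ and $\iota(\star)=\star$.

*Step 1: two cascades on a fixed set of ports.* Fix a nonempty set $A$ of ports. Call $B\subseteq A$ *decisive* if $F$ returns $\star$ when $B$ carries $\star$, $A\setminus B$ carries $a$, and all other ports carry $\bot$. By neutrality, exactly one of $B$ and $A\setminus B$ is decisive.

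Partition $A$ into three possibly empty blocks $B_1,B_2,B_3$. Let $h(y_1,y_2,y_3)$ be the output when $B_i$ carries $y_i$.

- If no block is decisive, every union of two blocks is. Then $h(a,y,\iota(z))$ is a link.
- If exactly two are decisive, say $B_1$ and $B_2$, then $h(y,a,y')$ acts as $y\wedge\neg y'$ on $\{a,\star\}$. So $h\big(y,a,h(\star,a,\iota(z))\big)$ is a link.
- If all three are decisive, $h$ acts as parity on $\{a,\star\}$, and $\nu(y)=h(y,\star,a)$ is negation. When $B_3$ carries $\bot$, one of the other blocks always decides, say $B_1$. Then $h(a,\nu(y),z)$ is a link.

We may therefore assume that every such partition has exactly one decisive block. The indicator of being decisive is then additive on disjoint sets. Hence there is a port $\phi(A)\in A$ such that the decisive sets are those containing $\phi(A)$.

*Step 2: changing the set of ports.* Suppose that $j\notin A$ and $\phi(A\cup\{j\})\notin\{\phi(A),j\}$. Put $y$ on $\phi(A\cup\{j\})$, put $z$ on $j$, and put $a$ on the rest of $A$. The output is $a$ if $z=\bot$ and is $y$ if $z=\star$, so this is a link.

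Otherwise, deleting a port that is not chosen never changes $\phi$. Order the ports by repeatedly removing the one chosen by $\phi$. Then $\phi(A)$ is the first port of $A$ for every $A$. By neutrality, $F$ agrees with this ranking on all inputs containing at most two cascades.

*Step 3: three or more cascades.* Suppose that $F$ differs from the ranking. Choose an input on which it does so with the fewest distinct cascades. After renaming cascades, the output is $\star$, the first used port carries $a$, and a third cascade $b$ occurs.

Replace the entries $\star$ by $y$ and the entries $b$ by $s$, obtaining a circuit $H(y,s)$ with $H(\star,b)=\star$. The other three pairs in $\{a,\star\}\times\{b,\star\}$ give inputs with fewer cascades, so $H=a$ on them.

Exchanging $a$ and $b$ gives, by neutrality, a circuit $H'$ with $H'(\star,a)=\star$ and $H'(\star,\star)=b$. Then $H\big(y,H'(\star,\iota(z))\big)$ is a link. ∎

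### G. Proof of Lemma 10

The circuit $F_w(a,x_1,\dots,x_w)$ computes $\mathrm{AND}_w$, so $\theta\ge w-1$.

For the converse, call a subcircuit *occupied* if one of its leaves is the constant $a$. An occupied subcircuit never outputs $\bot$. An unoccupied one takes values in $\{\bot,\star\}$ and computes a constant or an OR.

Consider a gate $F_w(y,z_1,\dots,z_w)$, and identify its inputs with the Boolean functions they compute. If $y$ is unoccupied, or if every $z_i$ is occupied, the gate computes the OR of its inputs. Otherwise it computes
$$y\ \vee\bigwedge_{i:\ z_i\text{ unoccupied}}z_i .$$
By induction, every expressible function is a monotone DNF with at most $w$ variables per term. So neither $\mathrm{AND}_{w+1}$ nor any $\mathrm{VETO}_j$ is expressible. ∎
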